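# Relay Buffer Size for Order-Optimal Age of Information in Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Scheduling policies for age of information (AoI) usually let every relay store one packet per flow. We study how much of this memory is needed. Any number of flows follow fixed routes of at most $L$ hops over non-interfering channels. Erasures are independent, and success probabilities differ by a factor of at most $\kappa\ge4$. Relays store whole packets and are scheduled centrally with feedback.

We prove that $\log_2\log_2\kappa+O(\log L)$ packets per unit of channel capacity keep the average AoI of every flow within an absolute constant factor of what any given policy achieves with unlimited buffers. Conversely, for every fixed factor, some line networks need $\log_2\log_2\kappa+\Omega(\log L/\log\log L)-O(1)$ packets, provided that $\log\kappa$ is a large enough multiple of $\log^6L$. For a factor $\rho$ that is superpolylogarithmic and subpolynomial in $L$, and for $\log\kappa\ge C\rho\log^6L$ with $C$ an absolute constant, the bounds meet at $\log_2\log_\rho\kappa+(1+o(1))\log_\rho L$. When $\kappa$ is bounded, a constant buffer gives a constant factor for every $L$.

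**Index Terms**—Age of information, relay networks, finite buffers, scheduling policy, fundamental limits.

## I. Introduction

Internet-of-things networks deliver measurements whose value decays with time. Age of information (AoI), the time since the newest delivered measurement was generated, quantifies this decay [2]. Sensors often reach their destinations through relays that are shared by many flows and have little memory.

Song, Gündüz and Choi [1] studied one relay that samples $K$ sensors and updates $K$ destinations over error-prone links. They assumed that the relay can store a packet of every sensor, and left a limited buffer for future work. The same assumption is common in multi-hop scheduling, where it makes the memory of a relay grow with the number of flows.

A small buffer causes two difficulties. First, a packet waiting for a poor link occupies memory for a long time and shuts out flows that need frequent updates. Second, discarding a packet wastes all its previous hops, so a long route tolerates only rare drops.

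The objective of this paper is to quantify both effects in arbitrary relay networks with fixed routes. Let $L$ bound the route length, and let $\kappa$ bound the ratio between link success probabilities. Logarithms are to base 2 unless indicated, and $C$ denotes absolute constants. Our contributions, all in the model of Section II, are as follows.

- A constant buffer loses at most a factor $O(\kappa)$ in average weighted sum AoI, for any number of flows and hops (Theorem 1).
- For $\kappa\ge\rho\ge16$, a buffer of $\log\log_\rho\kappa+O(1+\log_\rho L)$ packets per unit of capacity loses at most a factor $O(\rho)$. The guarantee holds for each flow and is independent of the topology, the weights and the number of flows (Theorem 2).
- If $\log\kappa\ge C\rho\log^6L$, a converse for all causal policies matches the first term up to an additive constant (Theorems 3 and 4). It matches the second term within a constant factor if $\rho\ge\log L$, and within a factor $O(\log\log L)$ for constant $\rho$. The leading coefficient is exactly 1 when $\log\log L\ll\log\rho\ll\log L$.
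- Long routes therefore increase the requirement exponentially. For a large fixed factor, $O(\log\log\kappa)$ packets suffice with one relay, whereas some line networks need $(\log\kappa)^{1/6-o(1)}$.

### A. Related Work

Kadota et al. [3] proved performance guarantees for single-hop AoI scheduling. The two-hop models of [1] and [4] keep one packet per source at the relay. Tripathi, Talak and Modiano [5] treat general multi-hop networks, again with one packet per flow at each node. Their formula for stationary randomized policies shows that such policies can lose a factor of order $L$. Bedewy, Sun and Shroff [6] established age-optimal multi-hop policies for a single flow. Small buffers have been analyzed for particular queues and relays [7]–[9]. These works do not compare the best finite-buffer policy with the best unlimited-buffer policy in a multi-flow network.

For error-free links, constant queues suffice for order-optimal delay [10], [11]. Trade-offs between buffer space and bandwidth under adversarial traffic appear in [12].

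We borrow several tools. Lemma 1 localizes the rate argument of [3]. Theorem 1 combines [11] with a standard path-counting argument for synchronizers (cf. [16]). Proposition 1 uses product-form networks [13], [14] and the slotted emulation of El Gamal, Mammen, Prabhakar and Shah [15], which we adapt to erasures and finite buffers. The main new ingredients are the hierarchy of backup layers in Theorem 2 and the network in Theorem 3.

Section II describes the network, and Section III formulates the problem. Section IV contains the analysis, and Section V concludes.

## II. System Model

The network is a finite directed graph whose edges are called *channels*. There are $K$ flows. Flow $k$ connects sensor $k$ to destination $k$ along a fixed simple path $R_k$ of at most $L$ channels, where $L\ge2$.

Slot $t=1,2,\dots$ is the interval $[t,t+1)$. In each slot, channel $e$ can carry at most $c_e\in\mathbb Z^+$ packets, and at most one of each flow. Different channels do not interfere.

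A transmission of flow $k$ on channel $e$ succeeds with probability $1/d_{k,e}$, independently over flows, channels and slots. Write
$$P_k=\sum_{e\in R_k}d_{k,e},\qquad d_{\min}=\min_{k,\,e\in R_k}d_{k,e}.$$
The network has *spread* at most $\kappa$ if $d_{k,e}\le\kappa d_{\min}$ for all $k$ and $e\in R_k$.

Sensors generate at will, so a first-hop transmission carries a sample generated in that slot. On any later hop $e$, the packet must be in the buffer of $e$ at the start of the slot. This buffer is located at the relay that transmits on $e$, and it holds at most $Bc_e$ packets.

At the end of a slot, each successfully transmitted packet is offered to the next buffer on its route, or is delivered to its destination. Any stored or offered packet may be discarded. Packets are neither split nor coded, and buffers are initially empty.

The AoI at destination $k$ is $h_k(t)=t-\zeta_k(t)$. Here $\zeta_k(t)$ is the generation slot of the newest packet delivered by time $t$, and $\zeta_k(t)=0$ if there is none.

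The network of [1] is a path of two channels with capacities $S$ and $U$. Its values of $d_{k,e}$ are $1/(1-p_k)$ and $1/(1-q_k)$, where $p_k$ and $q_k$ are the error probabilities. Its buffer is equivalent to $B=\infty$, since only the newest stored packet of a flow is useful.

## III. Problem Formulation

**Definition 1.** A *scheduling policy* $\pi$ chooses all transmissions and discards as a possibly randomized function of the past actions and transmission outcomes.

Given weights $w_k>0$, let
$$A_k(T)=\frac1T\sum_{t=1}^T\mathbb E[h_k(t)],\qquad V^\pi(T)=\sum_{k=1}^Kw_kA_k(T).$$
The optimal average weighted sum AoI with buffer parameter $B$ is
$$J_B=\inf_\pi\ \limsup_{T\to\infty}V^\pi(T).$$

**Definition 2.** The *required buffer size* $B^*(\rho,L,\kappa)$ is the least integer $B\ge1$ such that $J_B\le\rho J_\infty$ for all weights and all networks with routes of at most $L$ hops and spread at most $\kappa$.

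We express the results through
$$\ell=\log_\rho L,\qquad \Lambda=\log\log_\rho\kappa .$$

## IV. Required Buffer Size for Order-Optimal Average Weighted Sum AoI

We first derive constraints on every policy. Fix a horizon $T$. For a random sequence $X(1),\dots,X(T)$ whose values are channels or $\emptyset$, define
$$\sigma(X)=\frac1T\,\mathbb E\,\#\{t:X(t)\ne\emptyset\},\qquad 
\epsilon(X)=\frac1T\Big(1+\mathbb E\,\#\{t<T:X(t+1)\neq X(t)\}\Big).$$
Let $f_k(X)$ be the expected fraction of slots $t\le T$ in which flow $k$ is transmitted successfully on channel $X(t)$.

**Lemma 1.** If $X$ takes values in $R_k\cup\{\emptyset\}$, then under any policy
$$f_k(X)+\epsilon(X)\ge\frac{\sigma(X)^2}{2A_k(T)}.$$

*Proof.* Let $G$ be the number of slots with $X(t)\neq\emptyset$. Cut these slots into intervals at each change of $X$, and after each success of flow $k$ on $X(t)$. There are at most $N$ intervals, where $N$ is one plus the number of changes and successes. Thus $\mathbb EN=T(f_k(X)+\epsilon(X))$.

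Consider an interval on which $X=e$. Every packet held by the destination at the start of one of its slots crossed $e$ before the interval began. Hence the AoI in its $j$th slot is at least $j$, and $\sum_th_k(t)\ge G^2/(2N)$. The Cauchy–Schwarz inequality gives $\mathbb E[G^2/N]\ge(\mathbb EG)^2/\mathbb EN$, which proves the claim. ∎

Call positive rates $(\lambda_k)$ *admissible* if
$$\sum_{k:\,e\in R_k}\lambda_kd_{k,e}\le\frac{c_e}2\quad\forall e,\qquad \lambda_kP_k\le\frac14\quad\forall k.\tag{1}$$

**Lemma 2.** Suppose that, under a policy with unlimited buffers, $A_k(T)\to A_k<\infty$ for all $k$ along a common sequence of horizons. Then $\lambda_k=1/(4A_k)$ is admissible. Consequently,
$$\min_{\lambda\text{ admissible}}\ \sum_k\frac{w_k}{\lambda_k}\le4J_\infty.\tag{2}$$

*Proof.* Take $X\equiv e$. The expected number of transmissions of flow $k$ on $e$ per slot is $d_{k,e}f_k(X)$, and these numbers sum to at most $c_e$. Lemma 1 gives the first condition in (1).

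For the second condition, give each hop of flow $k$ a good or bad state in every slot, whether or not it is used. Starting at time $t$, go back to the last good slot of the last hop, then to the last earlier good slot of the preceding hop, and so on. No delivered packet was generated after the slot reached at the first hop. Therefore $h_k(t)\ge\min\{t,G\}$, where $G$ is a sum of independent geometric variables with total mean $P_k$. Hence $A_k\ge P_k$.

Applying this to nearly optimal policies along convergent subsequences gives (2). ∎

It thus suffices to achieve an AoI of order $1/\lambda_k$ for admissible rates, which can be found from the convex program (2).

For the constructions, split each channel $e$ into $c_e$ parallel unit-capacity channels, each with $B$ buffer places. Assign its flows one at a time to the least loaded of them. Every flow has load $\lambda_kd_{k,e}\le1/4$. In Sections IV-A and IV-B we may therefore assume that
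$$c_e=1,\qquad \sum_{k:\,e\in R_k}\lambda_kd_{k,e}\le1,\qquad\lambda_kP_k\le\frac14.\tag{3}$$

### A. Networks with comparable links

We use the following theorem of Andrews et al. [11]. Consider error-free edges that carry one packet per step. Let flow $k$ inject one packet every $\Pi_k$ steps, with $\sum_{k:e\in R_k}1/\Pi_k\le1/2$ on every edge. Then some schedule delivers every packet of flow $k$ within $C(\Pi_k+|R_k|)$ steps of its injection. In this schedule, at most $C$ packets that have left their sources wait for any one edge.

**Theorem 1 (Constant buffers).** There is an absolute constant $B_0$ such that $J_{B_0}\le C\kappa J_\infty$ in every network of spread at most $\kappa$.

*Proof.* Put $\Pi_k=\lceil2/(\lambda_kd_{\min})\rceil$. By (3), the schedule of [11] exists, and $\Pi_k+|R_k|\le4/(\lambda_kd_{\min})$. Let $d=\kappa d_{\min}$ and $F=\lceil6d\rceil$.

Task $(e,n)$ carries out the move of channel $e$ in step $n$, if there is one, by transmitting until success. It starts as soon as the time is at least $nF$ and the following tasks, where they exist, have finished:

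- task $(e,n-1)$;
- the task that brings its packet to $e$;
- task $(e',n-1)$, where $e'$ is the next channel of its packet.

Suppose that channel $e'$ has finished exactly its first $n$ tasks. Every packet in its buffer is scheduled to arrive by step $n+1$ and to leave no earlier than step $n+1$. The buffer therefore holds at most $C+1$ packets.

The task durations may be drawn in advance. They are independent, and each duration $G$ is zero or geometric with mean at most $d$. Hence $\mathbb Ee^{G/(2d)}\le2$. At most $3^{j-1}$ precedence chains of $j$ tasks end at $(e,n)$, and each starts at a step no later than $n-j+1$. The finishing time $T_{e,n}$ therefore satisfies
$$\mathbb E\exp\Big(\frac{T_{e,n}-(n+1)F}{2d}\Big)\le\sum_{j\ge1}3^{j-1}(2e^{-3})^j<1.$$
By Jensen's inequality, $\mathbb ET_{e,n}\le(n+1)F$.

Let $T_k(s)$ be the first time at which destination $k$ has a packet generated in slot $s$ or later. Considering the first injection at a step $n\ge s/F$ gives
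$$\mathbb E[T_k(s)-s]\le CF(\Pi_k+|R_k|)\le C\kappa/\lambda_k .$$
Finally, $h_k(t)=\#\{1\le s\le t:T_k(s)>t\}$, so $\sum_{t\le T}h_k(t)\le\sum_{s\le T}(T_k(s)-s)$. Thus $A_k(T)\le C\kappa/\lambda_k$, and (2) completes the proof. ∎

This policy runs every hop at the speed of the worst link. We next remove the resulting factor $\kappa$.

### B. General networks

Our policy consists of independent *layers*. The first layer sends updates often, but it may be blocked for long periods. Later layers send updates more rarely and act as backups.

A layer has a real parameter $r\ge1$ and uses $b\ge1$ buffer places per channel. It follows a virtual queueing network in continuous time:

- Customers of flow $k$ arrive as a Poisson process of rate $\nu_k=\lambda_k/(16r)$ and follow $R_k$.
- At channel $e$, a customer needs an independent geometric number $N_{k,e}$ of unit-length *attempts*, with mean $d_{k,e}$. Its last attempt is the successful one.
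- Each channel serves customers in last-come-first-served order with preemptive resume.

By (3), the load of channel $e$ is $x_e=\sum_k\nu_kd_{k,e}\le1/(16r)$.

We use the product-form theorem for networks of symmetric queues [13, Ch. 3], [14]. The virtual network has a stationary version in which, at any fixed time, the queues are independent. Queue $e$ has $n$ customers with probability $(1-x_e)x_e^n$, and given $n$ these customers are independent. Each belongs to flow $k$, needs $i$ attempts and is in its $j$th attempt with probability
$$\nu_k\Pr[N_{k,e}=i]/x_e,\qquad 1\le j\le i.\tag{4}$$

**Algorithm 1 (Layer with parameters $r,b$).**

1. Start the virtual network at time 1 in its stationary state. A customer that arrives later is *live* until its packet is dropped.
2. In slot $t$, channel $e$ considers the attempts at $e$ of live customers that began before time $t$ and have not yet been transmitted. It transmits the one that began last, and the real outcome becomes the outcome of that attempt.
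3. A successfully transmitted packet leaves its buffer. An offered packet is stored if there is room and is dropped otherwise.
4. Customers that are not live continue through the virtual network with simulated outcomes.

**Lemma 3.** Algorithm 1 is a causal policy. If an attempt of a live customer ends at virtual time $\tau'$, its real transmission is completed by time $\lceil\tau'\rceil$.

*Proof.* First assign independent outcomes to all attempts in advance. Almost surely, no virtual event occurs at an integer time.

Suppose that an attempt begins at time $\tau$. During $[\tau,\tau')$ its channel serves exactly the attempts that begin in this interval, and it completes all of them. Their number is thus the integer $N=\tau'-\tau$.

The $N$ slots $\lceil\tau\rceil,\dots,\lceil\tau'\rceil-1$ all start in $(\tau,\tau')$. Until our attempt is transmitted, each of these slots transmits a different one of the $N$ attempts. This proves the deadline.

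The customer's next attempt begins at $\tau'$ and becomes eligible at time $\lceil\tau'\rceil$. By then its packet is in the correct buffer or has been dropped.

The virtual history up to an integer time $t$ depends only on the outcomes of attempts that ended before $t$. These outcomes are simulated or have already been observed. Each transmission is therefore chosen without knowledge of its outcome, and using the real outcomes leaves the law of the process unchanged. ∎

**Proposition 1.** Let $1\le y\le r$. Under Algorithm 1, for all $k$, $t$ and integers $u\ge0$,
$$\Pr[h_k(t)>u]\le e^{-y}+2yLr^{-b}+\gamma_k(u),\qquad\text{where}\quad\sum_{u\ge0}\gamma_k(u)\le\frac{35r}{\lambda_k}.\tag{5}$$

*Proof.* We first bound the drop rate. The *zone* of channel $e$ consists of the customers at $e$, together with those in their last attempt at the channel preceding $e$ on their route. A customer is *entering* $e$ if it is of the latter kind, or is in its first attempt at $e$.

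Consider a packet stored in or offered to buffer $e$ at an integer time $t$. Its last attempt on the preceding hop has begun. By Lemma 3, its last attempt at $e$ has not ended. Its customer is therefore in the zone.

If the packet is newly offered, Lemma 3 also shows that its last attempt on the preceding hop ends after $t-1$. Its customer is then entering $e$.

Call a customer *unlucky* if, at some integer time, it is entering a channel whose zone contains more than $b$ customers. We have shown that only unlucky customers are dropped.

At a fixed time, let $Z$ be the size of the zone of $e$, and let $M$ count the customers of flow $k$ that are entering $e$. By (4), the mean number of flow-$k$ customers in their first attempt at a channel $e'\in R_k$ is $\nu_k/(1-x_{e'})$. The same holds for the last attempt. Hence
$$\mathbb EM\le3\nu_k,\qquad \mathbb EZ\le\frac{16}{15}\cdot2x_e\le\frac1{6r}.$$

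A geometric queue length with mean $\mu$ has $j$th factorial moment $j!\mu^j$, and the queues are independent. So the expected number of ordered $(b+1)$-tuples of distinct customers of prescribed types is at most $(b+1)!$ times the product of the mean numbers of those types. It follows that
$$\mathbb E[M\mathbf 1\{Z>b\}]\le\mathbb E\Big[M\binom{Z-1}{b}\Big]\le(b+1)\,\mathbb EM\,(\mathbb EZ)^b\le\nu_kr^{-b}.$$
Now sum over $e\in R_k$, and use the invariance of the stationary network under integer time shifts. The expected number of unlucky flow-$k$ customers that arrive during any one slot is at most $\nu_kLr^{-b}$.

Next let $W$ be the network sojourn time of a typical flow-$k$ customer. Little's law and (4) give $\mathbb EW\le\frac{16}{15}P_k$.

Since $h_k(t)\le t$, we may assume that $u<t$. Put $v=\min\{\lfloor u/2\rfloor,\lceil y/\nu_k\rceil\}$, so that $\nu_kv\le2y$. Suppose that a flow-$k$ customer arrives in $[t-u,t-u+v)$, is not unlucky, and has sojourn time at most $u/2$. By Lemma 3, its packet is delivered by time $t$, so $h_k(t)\le u$. A union bound gives
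$$\Pr[h_k(t)>u]\le e^{-\nu_kv}+\nu_kv\big(Lr^{-b}+\Pr[W>u/2]\big).$$
This proves the first part of (5) with $\gamma_k(u)=e^{-\nu_k\lfloor u/2\rfloor}+2y\Pr[W>u/2]$. Finally, $2\mathbb EW+1\le4P_k\le1/\lambda_k$, so
$$\sum_{u\ge0}\gamma_k(u)\le\frac2{\nu_k}+2+2y(2\mathbb EW+1)\le\frac{35r}{\lambda_k}.\qquad∎$$

The bound (5) does not tend to zero with $u$, so it does not bound the mean AoI by itself. The following slow policy will serve as the last layer.

**Lemma 4.** With one buffer place per channel, some policy achieves $\mathbb E[h_k(t)]\le48L^2\kappa/\lambda_k$ for all $k$ and $t$.

*Proof.* Use frames of $F=\lceil2L\kappa d_{\min}\rceil$ slots. In each frame, select flow $k$ independently with probability $\lambda_kd_{\min}/(2L)$. A selected flow that shares no channel with another selected flow sends one packet, retransmitting on each hop until success. All buffers are emptied at the end of the frame.

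By (3), a selected flow has a conflict with probability at most $1/2$. If it has none, Markov's inequality shows that its packet is delivered within the frame with probability at least $1/2$. Frames thus succeed independently with probability at least $s=\lambda_kd_{\min}/(8L)$. Hence $\mathbb E[h_k(t)]\le F(1+1/s)\le48L^2\kappa/\lambda_k$. ∎

**Proposition 2.** Let $r_1,\dots,r_n\ge16$ and positive integers $b_1,\dots,b_{n-1}$ satisfy $r_n\ge L^2\kappa$ and
$$\ln r_{i+1}\le r_i,\qquad16L\,r_{i+1}\ln r_{i+1}\le r_i^{\,b_i+1}\qquad(i<n).\tag{6}$$
Then a policy with $B=1+\sum_ib_i$ achieves $\mathbb E[h_k(t)]\le140r_1/\lambda_k$ for all $k$ and $t$.

*Proof.* Run layer $i$ in the slots $t\equiv2^{i-1}\pmod{2^i}$, with its own buffer places and its own randomness. For $i<n$, it follows Algorithm 1 with parameters $r_i,b_i$. Layer $n$ follows Lemma 4.

Fix $k$ and $t$. Let $H_i$ be the AoI of layer $i$, measured in its own slots, at the start of its first slot at or after $t$. The variables $H_i$ are independent, and $h_k(t)\le\min_i2^iH_i$. Put
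$$v_i=\lambda_k\,\mathbb E\Big[\min_{j\ge i}2^jH_j\Big].$$

Apply (5) to layer $i<n$ with $y=\ln r_{i+1}$. By (6),
$$e^{-y}+2yLr_i^{-b_i}\le\frac1{r_{i+1}}+\frac{r_i}{8r_{i+1}}\le\frac{r_i}{4r_{i+1}}.$$
Condition on the later layers, and integrate the tail of $2^iH_i$ up to $\min_{j>i}2^jH_j$. This gives
$$v_i\le35\cdot2^ir_i+\frac{r_i}{4r_{i+1}}\,v_{i+1}.$$
Lemma 4 gives $v_n\le70\cdot2^nr_n$. Downward induction now yields $v_i\le70\cdot2^ir_i$ for all $i$, and in particular $v_1\le140r_1$. ∎

**Theorem 2 (Sufficient buffer size).** Let $\kappa\ge\rho\ge16$ and $L\ge2$. There is an integer
$$B\le\Lambda+\ell+C\Big(\sqrt{\ell+1}+\frac{\ell}{\sqrt\rho}\Big)\tag{7}$$
with the following property. In every network with routes of at most $L$ hops and spread at most $\kappa$, and for all admissible rates, some policy with buffer parameter $B$ achieves
$$\mathbb E[h_k(t)]\le140\rho/\lambda_k\qquad\forall k,t.$$
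In particular, $J_B\le560\rho J_\infty$.

*Proof.* Starting from $r_1=\rho$, we build a sequence satisfying (6) in three phases.

*Phase 1.* Let $j=\lfloor\min\{\sqrt\rho,\sqrt{\ell+1}\}\rfloor$. Take $r_2=\rho^j$ and $b_1=\lceil\ell\rceil+j+1$. Then $\ln r_2\le\rho$ and $16Lr_2\ln r_2\le\rho^{\ell+j+2}$, so (6) holds.

*Phase 2.* While $r<(64L^2\rho)^2$, pass from $r$ to $r^2$ with $b=\lceil\log_rL\rceil+3$. Condition (6) holds because $2\ln r\le r$ and $32\ln r\le r^2$. Since $(64L^2\rho)^2\le\rho^{4\ell+5}$, there are at most $1+\log(4\ell+5)$ such steps. Together they use at most $2\ell/j+4+4\log(4\ell+5)$ places.

*Phase 3.* Let $\phi(r)=r/(64L\ln r)$. At the end of Phase 2, $\phi(r)\ge\sqrt r/(64L)\ge L\rho$. Pass from $r$ to
$$r'=\frac{r^2}{32L\ln r}=2r\phi(r)$$
with $b=1$. Since $r\le r'\le r^2$, condition (6) holds and $\phi(r')\ge\phi(r)^2$. After $\lceil\Lambda\rceil$ such steps, $\phi(r)\ge L\kappa$, and hence $r\ge L^2\kappa$.

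The total number of places is at most
$$\Lambda+\ell+j+2\ell/j+4\log(4\ell+5)+8,$$
which gives (7). Proposition 2 and (2) finish the proof. ∎

By Lemma 2, the factor $560\rho$ holds for all flows simultaneously, relative to any given unlimited-buffer policy. The two main terms in (7) have different roles. About $\ell$ places let a typical packet survive its whole route. Each of the other $\Lambda$ places roughly squares the length of the blocking periods that the policy can tolerate.

### C. Fundamental limit of the buffer size

A scheduler can try to save memory by making all its crowded periods coincide, and by suspending the fast flows during them. To prevent this, we place flows with very different time scales on adjacent parts of a line. A faster flow cannot confine its traffic to the busy periods of the slower ones. A flow that crosses all these parts then meets a crowded buffer at least half of the time.

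**Theorem 3 (Necessary buffer size).** Let $\rho\ge2$, $L\ge2$ and $\log\kappa\ge C\rho\log^6L$. There is a weighted network, with routes of at most $L$ hops and spread at most $\kappa$, in which $J_B\le\rho J_\infty$ implies
$$B\ge\Lambda+\frac{\log L}{\log\rho+4\log\log L+C}-\log(\ell+1)-C.\tag{8}$$
The network is a line with access channels, and all its channels have unit capacity.

*Proof.* Put $C_0=2240$, $Q=12C_0\rho$, $z=128Q$, and
$$n=\lceil16Q\log^4L\rceil,\quad m=\Big\lfloor\frac{\log(L-1)}{\log n}\Big\rfloor,\quad D=\max\Big\{0,\Big\lfloor\log\frac{\log\kappa}{4\log(5L^2z)}\Big\rfloor\Big\}.$$
We prove that $B\ge m+D$, and we may assume that $m+D\ge1$. This implies (8), because $m\ge\log L/\log n-2$ and $\log(5L^2z)\le C(\ell+1)\log\rho$.

*Step 1: the network.* Take a line of $n^m$ channels, and identify them in order with the leaves of a complete $n$-ary tree. Leaves have level 1, and the root has level $m+1$. Each tree node has a route, consisting of its own access channel followed by the line channels below that node. Every route has at most $n^m+1\le L$ hops.

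A *class* $v$ is a set of $L$ flows with a common route and with $d_{k,e}=s_v$ on every hop. Each non-root node has one class, which takes the name, route and level of that node. The root has $D$ classes, to which we assign the levels $m+1,\dots,m+D$.

We order the classes into *ranks*. The rank of a non-root class is the pair consisting of its level and its position among its siblings. These $mn$ ranks are ordered lexicographically. They are followed by the root classes, one per rank, in order of level. Put
$$\delta_v=\begin{cases}1/n,&v\text{ is a non-root class},\\ z^{-2^j},&v\text{ is the root class of level }m+j.\end{cases}$$
Classes of equal rank have the same scale $s_v$. The last rank has scale 1, and the rank immediately before that of $v$ has scale $5L^2s_v/\delta_v$. The spread is therefore at most
$$(5L^2n)^{mn}\cdot\prod_{j=1}^D5L^2z^{2^j}.$$

If $m\ge1$, then $n\le L$ and $m\le\log L$, so the logarithm of the first factor is at most $102Q\log^6L$. By hypothesis, this is at most $\frac12\log\kappa$. If $D\ge1$, the second factor is at most $(5L^2z)^{2^{D+1}}\le\sqrt\kappa$. The spread is thus at most $\kappa$.

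*Step 2: the weights.* Let $\tau_i=m$ for $i\le m$ and $\tau_{m+j}=2^j$ for $j\ge1$, so that $\sum_i1/\tau_i\le2$. Let $K_i$ be the number of flows of level $i$. For a flow $k$ in a class $v$ of level $i$, put
$$\lambda_k=\frac1{4\tau_iLs_v},\qquad w_k=\frac{\lambda_k}{\tau_iK_i}.$$
Each channel carries at most one class of each level, so these rates are admissible. Theorem 2 with parameter 16 gives $J_\infty\le C_0\sum_kw_k/\lambda_k\le2C_0$.

Suppose that $J_B\le\rho J_\infty$. Fix a policy with buffer parameter $B$ such that $V^\pi(T)\le3C_0\rho$ for all large $T$. Fix such a $T$ with $T\ge5Ls_v/\delta_v$ for every $v$.

Write the mean of $A_k(T)$ over class $v$ as $a_vLs_v$. The choice of weights gives
$$\text{the mean of }a_v\text{ over the classes of level }i\text{ is at most }Q\tau_i^2.\tag{9}$$

*Step 3: adding one packet.* For a line channel $e$, let $I_{v,e}(t)$ indicate that its buffer holds a packet of class $v$ at the start of slot $t$.

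A *pointer for $v$* is a sequence $X$ whose values are $\emptyset$ or line channels on the route of $v$, such that $X(t)$ is a fixed function of the indicators at time $t$ of the classes of earlier rank. Let $X^v(t)=X(t)$ if $X(t)\neq\emptyset$ and $I_{v,X(t)}(t)=1$, and let $X^v(t)=\emptyset$ otherwise. We claim that
$$\sigma(X^v)\ge\frac{\sigma(X)^2}{2a_v}-\delta_v.\tag{10}$$

An indicator $I_{v',e}$ can turn on only after a success of class $v'$ on the preceding channel. This has probability at most $1/s_{v'}$ in each slot. The indicator starts at zero, so it changes at most $2T/s_{v'}$ times in expectation.

Each rank has at most $L$ indicators, because its classes use disjoint sets of line channels. The scales of consecutive ranks differ by a factor of at least 2. Hence
$$\epsilon(X)\le\frac1T+4L\cdot\frac{\delta_v}{5L^2s_v}\le\frac{\delta_v}{Ls_v}.$$

Class $v$ can be transmitted on $X(t)$ only when $X^v(t)\ne\emptyset$. Therefore $\sum_{k\in v}f_k(X)\le\sigma(X^v)/s_v$. Convexity gives $\sum_{k\in v}1/A_k(T)\ge1/(a_vs_v)$. Summing Lemma 1 over the $L$ flows of class $v$ now proves (10).

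*Step 4: the tree.* We define a sequence $X_u$ for each tree node $u$. For a leaf, $X_u(t)$ is always the channel $u$. For a node $u$ with children $v_1,\dots,v_n$, put
$$Y_{v_j}(t)=\begin{cases}X_{v_j}(t),&\text{if }X_{v_i}^{v_i}(t)=\emptyset\text{ for all }i<j,\\ \emptyset,&\text{otherwise}.\end{cases}$$
At most one of the values $Y_{v_j}^{v_j}(t)$ is nonempty. Let $X_u(t)$ be that value, or $\emptyset$ if there is none.

By induction, $X_u$ depends only on indicators of levels below that of $u$. Moreover, whenever $X_u(t)\ne\emptyset$, the buffer of $X_u(t)$ holds a packet of each of those levels. The sequence $Y_{v_j}$ depends only on lower levels and earlier siblings, so it is a pointer for $v_j$. The definitions also give
$$\sum_j\sigma(Y_{v_j}^{v_j})\le1,\qquad\sigma(Y_{v_j})\ge\sigma(X_{v_j})-\sigma(X_u).\tag{11}$$

Let $\langle\cdot\rangle_i$ denote the mean over the nodes of level $i$. For $i\le m$, inequality (10) and the first part of (11) give $\langle\sigma(Y_v)^2/a_v\rangle_i\le4/n$. By the Cauchy–Schwarz inequality, (9) and $n\ge16Qm^4$,
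$$\langle\sigma(Y_v)\rangle_i\le\sqrt{4Qm^2/n}\le\frac1{2m}.$$
The second part of (11) then yields
$$\langle\sigma(X_u)\rangle_{i+1}\ge\langle\sigma(X_v)\rangle_i-\frac1{2m}.$$
The mean at level 1 equals 1. Hence the sequence $Z_0$ of the root satisfies $\sigma(Z_0)\ge1/2$. This also holds when $m=0$.

*Step 5: the root classes.* For $1\le j\le D$, let $Z_j=Z_{j-1}^v$, where $v$ is the class of level $m+j$. The sequence $Z_{j-1}$ is a pointer for this class. By (9) and (10),
$$\sigma(Z_j)\ge\frac{\sigma(Z_{j-1})^2}{2Q4^j}-z^{-2^j}.$$
Put $\beta_j=Q4^{j+3}z^{-2^j}$. Then $\beta_0=1/2$, $\beta_{j-1}^2/(2Q4^j)=2\beta_j$ and $z^{-2^j}\le\beta_j$. Induction gives $\sigma(Z_D)\ge\beta_D>0$.

Whenever $Z_D(t)\neq\emptyset$, one buffer holds packets of $m+D$ different levels. Therefore $B\ge m+D$. ∎

Combining Theorems 2 and 3 gives the main result.

**Theorem 4 (Required buffer size).** Let $\kappa\ge\rho\ge8960$ and $L\ge2$. Then
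$$B^*(\rho,L,\kappa)\le\log\log_\rho\kappa+C(1+\log_\rho L).\tag{12}$$
If also $\log\kappa\ge C\rho\log^6L$, then
$$B^*(\rho,L,\kappa)\ge\log\log_\rho\kappa+\frac{\log L}{C\log(\rho\log L)}-C.\tag{13}$$
Under the same condition on $\kappa$, as $\log_\rho L\to\infty$ and $\log\rho/\log\log L\to\infty$,
$$B^*(\rho,L,\kappa)=\log\log_\rho\kappa+(1+o(1))\log_\rho L.\tag{14}$$

*Proof.* Apply Theorem 2 with $\rho/560\ge16$ in place of $\rho$. This changes $\Lambda$ by $O(1)$. It multiplies $\ell$ by a bounded factor, which tends to 1 as $\rho\to\infty$. We obtain (12) and the upper bound in (14). The lower bound in (14) follows directly from (8).

For (13), let $g=\log L/\log(\rho\log L)$. The fraction in (8) is at least $g/C$. If $\ell\ge1$, then $g\ge\ell/(2+\log\ell)$. Thus, for every $\ell$, the term $\log(\ell+1)$ is at most half of that fraction plus an absolute constant. ∎

For the single-relay network of [1], Theorem 2 shows that $U(\log\log\kappa+O(1))$ packets give a constant factor for any $K$ and any $\kappa\ge4$. When $L=2$, the construction in Theorem 3 has $m=0$ and does not use the hypothesis on $\kappa$. It is then an instance of [1] with $S=U=1$, and it needs $\log\log\kappa-O(1)$ packets for a fixed factor.

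This doubly logarithmic behavior does not extend to large networks. Fix $\rho$, and choose the largest $L$ allowed by Theorem 3. Then (8) requires $(\log\kappa)^{1/6-o(1)}$ packets. On the other hand, Theorem 1 shows that, for a sufficiently large constant factor, long routes need no additional memory when $\kappa$ is bounded. The growth with $L$ is caused by long routes and unequal links together.

## V. Conclusion

We have studied the relay buffer limitation left open in [1], for networks with any number of relays and flows on fixed routes. Order-optimal AoI is achievable with memory that is independent of the number of flows, logarithmic in the route length and doubly logarithmic in the spread of link qualities. A converse on line networks shows that both parameters matter, and it identifies the leading terms exactly in the regime of (14).

For a constant factor $\rho$, a gap of order $\log\log L$ remains in the route-length term. That term is also undetermined when $\kappa$ is unbounded but below the threshold of Theorem 3. The constants are large and have not been optimized, and interference between channels and coded storage are not covered.
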